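# How many subjects are needed to smooth the Cholesky factor of a large covariance matrix?

Claude

*Autonomous unpublished manuscript*

## Summary

Wu & Pourahmadi (2003) estimate an $m\times m$ covariance matrix from $n$ subjects by smoothing the subdiagonals of its modified Cholesky factor. Their error bound rests on regressions that require $n>m$. We determine how far this requirement can be relaxed for normal data under their conditions, with uniform bounds on the derivatives. Thus the subdiagonals and innovation standard deviations have $p+1$ bounded derivatives, the eigenvalues are at least 1 and the innovation variances are at most $\kappa$; neither banding nor an upper bound on the eigenvalues is assumed. For a coefficient of fixed lag, or the innovation standard deviation, at occasion $\lfloor um\rfloor$, uniformly consistent estimation has a sharp threshold at $n=um\log\kappa/\{(2p+1)\log m\}$. A constant multiple of $m/\log m$ subjects suffices for the mean squared error $(nm)^{-(2p+2)/(2p+3)}$, which is then optimal. Smoothness of any fixed order therefore saves a factor of order $\log m$ in the number of subjects, and no more.

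*Some key words*: Cholesky decomposition; Covariance estimation; Longitudinal study; Minimax lower bound; Moment matching; Varying-coefficient autoregression.

## 1. Introduction

The covariance matrix $\Sigma$ of a time-ordered, zero-mean vector $Y=(y_1,\ldots,y_m)'$ is determined by the regressions

$$
y_t=\sum_{l=1}^{t-1}\phi_{t,t-l}\,y_{t-l}+\varepsilon_t,\qquad T\Sigma T'=D. \tag{1}
$$

Here $T$ is unit lower triangular with entries $-\phi_{t,t-l}$, and $D$ is the diagonal matrix of innovation variances $\sigma_t^2=\operatorname{var}(\varepsilon_t)$. Wu & Pourahmadi (2003) treat each subdiagonal of $T$ as a function of $t/m$ with $p+1$ derivatives. They fit (1) row by row to $n$ independent subjects and smooth the raw coefficients, obtaining a mean squared error of order $(nm)^{-(2p+2)/(2p+3)}$. Although this bound depends only on the total number of measurements, the raw estimates behind it call for more subjects than occasions. One might hope that a method which pools neighbouring rows could manage with very few subjects.

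Pooling methods have been proposed by Huang et al. (2007) and Dallakyan & Pourahmadi (2020), and several results support this hope under additional assumptions. One series suffices for a stable time-varying autoregression of fixed order (Moulines et al., 2005). If the coefficients decay with the lag and $\Sigma$ is well conditioned, consistency is possible when $\log m=o(n)$; see Bickel & Levina (2008) and, for minimax rates, Liu & Ren (2020). Tu et al. (2024) study the number of trajectories needed without strict stability, but their coefficients are constant in time. None of these results covers the conditions of Wu & Pourahmadi's theorem, which restrict neither the order of the regressions nor the largest eigenvalue.

We settle the question for normal data under those conditions, made uniform as in § 2·1. Suppose that $\Sigma\ge I$ and $\sigma_t^2\le\kappa$, and consider a coefficient of fixed lag at occasion $t_0=\lfloor um\rfloor$. Put

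$$
n_*=\frac{u\log\kappa}{2p+1}\,\frac{m}{\log m}. \tag{2}
$$

With at most $(1-\epsilon)n_*$ subjects no estimator is uniformly consistent. With $(1+\epsilon)n_*$ subjects the error can be made to decrease as a power of $m$. With a sufficiently large multiple of $n_*$, the rate of Wu & Pourahmadi is attained without any logarithmic loss.

The form of (2) has a simple explanation. The determinant of the covariance matrix of the first $t_0$ measurements is at most $\kappa^{t_0}$, which leaves room for $n$ eigenvalues of size $\kappa^{t_0/n}$. Smoothness leaves room for arbitrary perturbations of size $m^{-p-1}$ in the entries of $T$. Acting on the large directions, random perturbations of this size create noise with variance about $m^{-2p-2}n\kappa^{t_0/n}$, which overtakes the innovation variance near $n=n_*$.

Such noise does not by itself hide the target, since nearly $m^2$ measurements are available for averaging it out. We also use priors with matching moments, an idea of Lepski et al. (1999), in a form with most of the mass at zero as in Wu & Yang (2016). The closest lower bound known to us is that of Verzelen & Gassiat (2018), also based on moment matching. They show that the explained variation in one dense regression with unknown design covariance cannot be estimated consistently when the dimension exceeds $n^{1+c}$. Here the dimension exceeds $n$ only by a logarithmic factor, and all the regressions are tied together by smoothness.

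In § 2 we state the conditions and reduce the problem to estimating a prediction variance. The lower bound is derived in § 3, and consistency above the threshold in § 4. Section 5 gives an estimator with the optimal rate.

## 2. The model and a reduction to regression

### 2·1. *Conditions*

Let $Y_1,\ldots,Y_n$ be independent $N(0,\Sigma)$ vectors. Fix an integer $p\ge0$ and constants $L>0$ and $\kappa>1$, and write $s=p+1$.

*Condition* 1. We have $\sigma_t=f_0(t/m)$ and $\phi_{t,t-l}=f_l(t/m)$ for $1\le l<t$, at every occasion $t\le m$. The functions $f_0,\ldots,f_{m-1}$ may depend on $m$, and their derivatives of orders $1,\ldots,s$ are continuous and bounded by $L$ on $[0,1]$.

*Condition* 2. All eigenvalues of $\Sigma$ are at least 1.

*Condition* 3. The innovation variances satisfy $\sigma_t^2\le\kappa$.

These are Conditions 1, 4 and 5 of Wu & Pourahmadi (2003), with an explicit bound on the derivatives and with the lower eigenvalue bound scaled to 1. They imply $TT'\le D$, so that $\|T\|^2\le\kappa$ and $\sigma_t\ge1$. In particular, $|f_l|\le\kappa^{1/2}+L$.

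Fix $u\in(0,1]$ and an integer $j\ge0$. The target is $\psi=f_j(t_0/m)$, which is $\sigma_{t_0}$ if $j=0$ and $\phi_{t_0,t_0-j}$ otherwise. Its minimax risk is

$$
R_{n,m}=\inf_{\hat\psi}\sup_\Sigma E(\hat\psi-\psi)^2,
$$

where the supremum is subject to Conditions 1–3. The risk is nonincreasing in $n$.

Throughout, $m$ is large. The positive constants $c$ and $C$ may depend on the fixed quantities, but not on $m$, $n$ or $\Sigma$. Matrix norms are spectral unless marked $F$ for Frobenius, and symbols introduced within §§ 3, 4 and 5 are local to those sections. We use the following fact (Davidson & Szarek, 2001, Theorem II.13). For an $a\times b$ matrix of independent standard normal entries with $a\ge b$, the events that some singular value exceeds $a^{1/2}+b^{1/2}+x$, and that some singular value is below $a^{1/2}-b^{1/2}-x$, each have probability at most $e^{-x^2/2}$.

### 2·2. *Prediction several steps ahead*

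Put $d=j+1$ and $t_1=t_0-d$. Let $X_t$ be the $n\times t$ data matrix whose columns correspond to occasions $t,t-1,\ldots,1$. Let $T_{[t]}$ and $D_{[t]}$ be the principal submatrices of $T$ and $D$ on occasions $t+1,\ldots,t+d$. Given the past, $(y_{t+1},\ldots,y_{t+d})'$ has covariance matrix

$$
V_t=T_{[t]}^{-1}D_{[t]}(T_{[t]}^{-1})',
$$

and its vector of regression coefficients on $y_{t+1-l}$ is

$$
T_{[t]}^{-1}\big(f_{l+i-1}\{(t+i)/m\}\big)_{i=1,\ldots,d}.
$$

The matrix $V_{t_1}$ lies in a compact convex set $\{I\le V\le CI\}$. On this set the decomposition (1) is Lipschitz, and $\psi$ can be read off from the decomposition of $V_{t_1}$. By polarisation and projection on the set, an upper bound for $R_{n,m}$ follows from one for estimating $a'V_{t_1}a$, for each fixed unit vector $a$. Since the estimates can be truncated, events of probability $O(m^{-2})$ add only $O(m^{-2})$ to the risk.

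Fix $a$, put $v_t=a'V_ta$, and let $w_t$ contain the $n$ observed values of $a'(y_{t+1},\ldots,y_{t+d})'$. Then

$$
w_t=X_t\beta_t+e_t,\qquad e_t\sim N(0,v_tI), \tag{3}
$$

where $e_t$ is independent of $X_t$ and is a function of $X_{t+d}$. By the preceding formulae, $\|\beta_t\|\le C$, and $v_t$ and each coordinate of $\beta_t$ are functions of $t/m$ whose derivatives of orders $0,\ldots,s$ are bounded by $C$.

### 2·3. *Removing the large directions*

Suppose that $n\le m$. The leading $\tau\times\tau$ block of $\Sigma$ has determinant at most $\kappa^\tau$ and eigenvalues at least 1. Its $r$th largest eigenvalue is therefore at most $\kappa^{\tau/r}$. A standard normal $n\times\tau$ matrix has squared norm at most $9m$, except with probability $e^{-m/2}$. With the same exception, the $(r+1)$th largest singular values satisfy

$$
\{\operatorname{sv}_{r+1}(X_t)\}^2\le9m\kappa^{\tau/r}\qquad(t\le\tau). \tag{4}
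$$

Let $q=n-r$, and let the rows of $Q_t$ be orthonormal eigenvectors of $X_tX_t'$ for its $q$ smallest eigenvalues. Given $\mu\ge9m\kappa^{\tau/r}$, put $Z_t=Q_tX_t$ if $\|Q_tX_t\|^2\le\mu$, and $Z_t=0$ otherwise. Define

$$
\tilde w_t=Z_t\beta_t+\tilde e_t,\qquad \tilde e_t=Q_te_t. \tag{5}
$$

Then $\|Z_t\|^2\le\mu$, and $\tilde e_t\sim N(0,v_tI_q)$ is independent of $X_t$. On the event (4), $\tilde w_t$ equals the observable vector $Q_tw_t$ for every $t\le\tau$. We may therefore analyse estimators as if (5) were observed.

## 3. A lower bound on the number of subjects

### 3·1. *Preamble*

Fix $\epsilon\in(0,1)$ and take $n=\lfloor(1-\epsilon)n_*\rfloor$. We construct two priors on $\Sigma$, indexed by $\theta=0,1$, under which the values of $\psi$ are separated but the distributions of the data merge. Let $\gamma>0$ be a sufficiently small constant, and put

$$
\alpha=2p+1+10\gamma,\quad \kappa_0=\kappa^{1-\gamma},\quad K=\lceil4/\gamma\rceil,\quad k=K+1,\quad N=\lceil m^{1-\gamma/2}\rceil.
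$$

### 3·2. *A filter with a narrow stop band*

We start from Szegő's construction of a function with prescribed modulus. Put $\omega_0=\pi\log\kappa_0/\{(\alpha+\gamma)\log m\}$. The even function

$$
\log\kappa_0-(\alpha+\gamma)(\log m)\,1(|\omega|\le\omega_0)
$$

has mean zero on $[-\pi,\pi]$. Its Poisson integral is the real part of a function $g$ that is analytic in the unit disc, has real Taylor coefficients and satisfies $g(0)=0$. Thus

$$
\kappa_0m^{-\alpha-\gamma}\le|e^{g}|\le\kappa_0.
$$

Let $\rho=1-(\log m)^{-2}$. If $|\omega|\le(1-\gamma)\omega_0$, the Poisson kernel at $\rho e^{i\omega}$ gives mass $O\{(1-\rho)/\omega_0\}=O(1/\log m)$ to the complement of $[-\omega_0,\omega_0]$. Hence $|e^{g}|\le Cm^{-\alpha-\gamma}$ at these points.

Let $a(\lambda)=\sum a_l\lambda^l$ be the Taylor polynomial of $\exp\{g(\rho\lambda)/2\}$ of degree $d_0=\lceil(\log m)^4\rceil$. The truncation error on the closed disc is at most $\kappa^{1/2}\rho^{d_0}/(1-\rho)$, which is smaller than every power of $1/m$. Consequently $a_0=1$, $|a_l|\le\kappa^{1/2}$ and

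$$
\begin{aligned}
m^{-\alpha-\gamma}\le|a(\lambda)|^2&\le\kappa_0+o(1)&&(|\lambda|\le1),\\
|a(e^{i\omega})|^2&\le m^{-\alpha}&&(|\omega|\le(1-\gamma)\omega_0).
\end{aligned}
$$

Let $A$ be the $m\times m$ lower triangular Toeplitz matrix with $l$th subdiagonal $a_l$. Its inverse is the corresponding matrix for $1/a$, so

$$
\|A\|^2\le\kappa_0+o(1),\qquad\|A^{-1}\|^2\le m^{\alpha+\gamma}. \tag{6}
$$

Any interval of $M>d_0$ occasions supports a subspace of dimension at least

$$
(1-\gamma)M\omega_0/\pi-1-d_0 \tag{7}
$$

on which $\|A'x\|\le m^{-\alpha/2}\|x\|$. Indeed, this inequality holds for the circulant version of $A'$ on the real span of the Fourier vectors with frequencies in the stop band. That span has dimension at least $(1-\gamma)M\omega_0/\pi-1$. Requiring $x$ to vanish at the first $d_0$ occasions of the interval makes circular and ordinary filtering agree.

Divide the occasions into consecutive intervals $\mathcal I_0,\ldots,\mathcal I_{k+1}$, where

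$$
\mathcal I_0=\{t\le(u-2\gamma)m\},\qquad\mathcal I_{k+1}=\{t>(u-\gamma)m\},
$$

and the $k$ intervals in between have nearly equal lengths. For $\mathcal I_0$, expression (7) is asymptotic to

$$
\frac{(1-\gamma)^2(u-2\gamma)\log\kappa}{2p+1+11\gamma}\,\frac m{\log m},
$$

which exceeds $r=\lceil(1+\gamma)n\rceil$ if $\gamma$ is small. This is the step that produces the constant in (2). For each of $\mathcal I_1,\ldots,\mathcal I_k$, expression (7) exceeds $2N$. We can thus fix an $m\times r$ matrix $J_0$ and $m\times2N$ matrices $J_1,\ldots,J_k$ such that the columns of $J_l$ are orthonormal and supported on $\mathcal I_l$, and

$$
\|J_l'A\|\le m^{-\alpha/2}\qquad(l=0,\ldots,k). \tag{8}
$$

### 3·3. *Matching moments*

Let $\zeta_1,\ldots,\zeta_{k+1}$ be independent standard normal variables and let $\zeta_0=0$. For a pair $(x,b)$ of real numbers, consider the chain

$$
h_l=\zeta_l+x\zeta_{l-1}\quad(l=1,\ldots,k),\qquad
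h_{k+1}=\theta\zeta_{k+1}+b\sum_{l=1}^k(-x)^{l-1}\zeta_l. \tag{9}
$$

Its innovation variances are $1,\ldots,1,\theta$. Put $P(x)=1+x^2+\cdots+x^{2k-2}$. Apart from symmetry, the only entries of its covariance matrix $S$ that can be nonzero are

$$
\begin{gathered}
S_{11}=1,\qquad S_{ll}=1+x^2,\quad S_{l,l-1}=x\quad(2\le l\le k),\\
S_{k+1,1}=b,\qquad S_{k+1,k+1}=\theta+b^2P(x).
\end{gathered}
$$

We claim that there are finitely supported distributions $\pi_0$ and $\pi_1$ for $(x,b)$ such that

$$
|x|\le C,\qquad b^2\le Cm^\gamma,\qquad\pi_\theta\{(x,b)\ne(0,0)\}\le Cm^{-\gamma}, \tag{10}
$$

and every polynomial of degree at most $K$ in the entries of $S$ has the same expectation for $\theta=0$ and $\theta=1$.

To prove this, let $\Psi(x,b,v)$ be the vector of all monomials of total degree at most $2K$. A polynomial that vanishes on the surface $v=b^2P(x)$ is divisible by $v-b^2P(x)$, whose degree is $2k>2K$. Hence the values of $\Psi$ on this surface span the whole space. Choose points $(x_i,b_i)$ for which the vectors $\Psi_i=\Psi\{x_i,b_i,b_i^2P(x_i)\}$ form a basis.

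For any distribution $\pi_1$ on these points and the origin,

$$
\int\big[\Psi\{x,b,m^{-\gamma}+b^2P(x)\}-\Psi\{x,b,b^2P(x)\}\big]\,d\pi_1=\sum_ic_i\Psi_i,
$$

where $|c_i|\le C_1m^{-\gamma}$ and $C_1$ does not depend on $\pi_1$. The constant monomial shows that $\sum c_i=0$. Let $\pi_1$ put mass $C_1m^{-\gamma}$ on each $(x_i,b_i)$ and the remaining mass at the origin. Obtain the distribution $\pi_0$ by adding $c_i$ to the mass at $(x_i,b_i)$.

Now multiply $b$ by $m^{\gamma/2}$ and $v$ by $m^\gamma$. The moments of $(x,b,\theta+b^2P(x))$ then agree up to degree $2K$. The entries of $S$ have degree at most 2 in these three variables, so the claim follows.

### 3·4. *Two priors on covariance matrices*

We first specify the change that is to be hidden. Let $\chi_1$ and $\chi_2$ be smooth nondecreasing functions that rise from 0 to 1 on $[u-\gamma,u-3\gamma/4]$ and $[u-\gamma/2,u-\gamma/4]$, respectively, and are constant elsewhere. For a small constant $\delta>0$, put

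$$
D^{(\theta)}=\operatorname{diag}\big[\{1+\theta\delta\chi_1(t/m)\}^2\big].
$$

If $j\ge1$, let $T^{(\theta)}$ be unit lower triangular with entries $-\theta\delta\chi_2(t/m)$ at the positions $(t,t-j)$, and zeros on the other subdiagonals. If $j=0$, let $T^{(\theta)}=I$. Let $\Omega_\theta$ be the covariance matrix with components $(T^{(\theta)},D^{(\theta)})$, so that $\Omega_0=I$.

These matrices are block diagonal when split at $(u-3\gamma/4)m$. In the first block $T^{(1)}=I$, and in the second $D^{(1)}=(1+\delta)^2I$ and $\|T^{(1)}-I\|\le\delta$. Thus $I\le\Omega_1\le2I$ for small $\delta$. The matrix

$$
J_{k+1}=(\Omega_1-I)^{1/2}
$$

has norm at most 1 and is supported on $\mathcal I_{k+1}\times\mathcal I_{k+1}$.

Under prior $\theta$, the following parameters are drawn independently, once for all subjects.

(i) There are $m$ pairs $(x_\nu,b_\nu)$ from $\pi_\theta$. A nonzero pair is called active. If more than $N$ pairs are active, all are reset to zero. Each active pair is assigned its own coordinate of $\mathbb R^{2N}$.

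(ii) There are uniformly distributed orthogonal matrices $O_1,\ldots,O_k$ of order $2N$, and $O_{k+1}$ of order $m$.

(iii) There are matrices $\Gamma_1,\ldots,\Gamma_k$ of size $2N\times r$, and $\Gamma_{k+1}$ of size $m\times r$, with independent $N(0,m^{6\gamma-1})$ entries.

To generate one subject, take independent standard normal vectors $\zeta_1,\ldots,\zeta_k\in\mathbb R^{2N}$, $\zeta_{k+1}\in\mathbb R^m$ and $F\in\mathbb R^r$, and an independent $\xi\sim N(0,I-\sum_{l=0}^kJ_lJ_l')$. Form vectors $h_1,\ldots,h_{k+1}$ as follows. For each active pair $\nu$, apply (9) to its assigned coordinate in the first $k$ vectors and to coordinate $\nu$ in the last. In all remaining coordinates put $h_l=\zeta_l$ for $l\le k$ and $h_{k+1}=\theta\zeta_{k+1}$, which is (9) with $x=b=0$. With $\sigma^2=\kappa^{1-\gamma/2}$, set

$$
z_l=O_lh_l+\Gamma_lF,\qquad z=\xi+J_0F+\sum_{l=1}^{k+1}J_lz_l,\qquad Y=\sigma A^{-1}z. \tag{11}
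$$

Given the parameters, $Y$ is normal with mean zero, and we now compute its decomposition (1). Solving (9) successively gives

$$
h_l=\sum_{i<l}M_{li}h_i+\zeta_l\quad(l\le k),\qquad h_{k+1}=\sum_{i\le k}M_{k+1,i}h_i+\theta\zeta_{k+1}.
$$

Each $M_{li}$ depends only on the pairs and has at most one nonzero entry in every row and column. By (10), $\|M_{li}\|\le Cm^{\gamma/2}$. Also, $F=J_0'z$ and $h_i=O_i'(J_i'-\Gamma_iJ_0')z$ for $i\le k$. Define

$$
G=\sum_{l=1}^{k+1}J_l\Gamma_lJ_0'+\sum_{1\le i<l\le k+1}J_lO_lM_{li}O_i'(J_i'-\Gamma_iJ_0'). \tag{12}
$$

The ordering of the intervals makes $G$ strictly lower triangular, and

$$
(I-G)z=\xi+J_0F+\sum_{l=1}^kJ_lO_l\zeta_l+\theta J_{k+1}O_{k+1}\zeta_{k+1}
$$

has covariance matrix $\Omega_\theta$. Uniqueness of (1) therefore gives

$$
T=T^{(\theta)}(A-GA),\qquad D=\sigma^2D^{(\theta)}. \tag{13}
$$

By (8) and (12), each entry of $GA$ is a sum of boundedly many terms $x'\Gamma_iy$ or $x'O_i'y$. In each term, $x$ and $y$ are independent of the middle matrix, $\|x\|\le Cm^{\gamma/2}$ and $\|y\|\le m^{-\alpha/2}$. Conditionally, each term is sub-Gaussian with scale at most

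$$
Cm^{(\gamma-\alpha)/2}\max(m^{3\gamma-1/2},N^{-1/2})=Cm^{-s-3\gamma/2}.
$$

Hence, with prior probability tending to 1, all entries of $GA$ are at most $m^{-s-\gamma}$ in absolute value, and also $\|\Gamma_l\|^2\le9m^{6\gamma}$ for every $l$. We verify Conditions 1–3 on this event.

For $j\ge1$, the $l$th subdiagonal of $T^{(\theta)}A$ is $a_l-\theta\delta\chi_2(t/m)a_{l-j}$, where $a_l=0$ for $l<0$. For $j=0$ it is $a_l$. If $\delta$ is small, these functions and $\sigma(1+\theta\delta\chi_1)$ have derivatives of orders $1,\ldots,s$ bounded by $L/2$. The entries of $T^{(\theta)}GA$ are at most $2m^{-s-\gamma}$ in absolute value. They can be interpolated along each subdiagonal by disjoint smooth bumps of width $1/m$, whose derivatives up to order $s$ are $O(m^{-\gamma})$. This proves Condition 1.

Since $\|GA\|\le m^{-\gamma}$ and $\Omega_\theta\ge I$, equations (6) and (13) give

$$
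\|\Sigma^{-1}\|\le\sigma^{-2}\{\kappa_0+o(1)\}<1,
$$

which is Condition 2. Condition 3 holds if $(1+\delta)^2\le\kappa^{\gamma/2}$. Moreover, (6) and (11) show that

$$
\|\Sigma\|\le Cm^{\alpha+7\gamma}\le m^{2p+1+\epsilon} \tag{14}
$$

when $18\gamma\le\epsilon$. Finally, by (13), $\psi$ is within $o(1)$ of a nonrandom number $\psi_\theta$, and $|\psi_1-\psi_0|\ge\delta$.

### 3·5. *Distance between the distributions of the data*

The map from $(\xi,F,z_1,\ldots,z_{k+1})$ to $Y$ does not depend on $\theta$. Nor does the distribution of $(\xi,F)$, and $\xi$ is independent of the other variables. It therefore suffices to compare the distributions of the $z_l$ of all subjects, given the $r\times n$ matrix $\mathbf F$ of their vectors $F$.

Since $r\ge(1+\gamma)n$, all eigenvalues of $\mathbf F'\mathbf F$ are at least $cn$ with probability tending to 1. Condition on such an $\mathbf F$. The eigenvalues $\eta_1,\ldots,\eta_n$ of $m^{6\gamma-1}\mathbf F'\mathbf F$ are then at least $m^{5\gamma}$. Arrange the $n$ copies of $z_l$ as columns, and multiply on the right by an orthogonal matrix that diagonalises $\mathbf F'\mathbf F$. By rotational invariance of the normal distribution, the resulting matrices have the joint distribution of

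$$
O_l(H_l+\Xi_l)\qquad(l=1,\ldots,k+1). \tag{15}
$$

Here the columns of $(H_1,\ldots,H_{k+1})$ are independent copies of $(h_1,\ldots,h_{k+1})$ given the pairs. The $\Xi_l$ are independent of everything else and have independent normal entries, with mean zero and with variance $\eta_i$ in column $i$. We call the $l$th matrix in (15) layer $l$.

We pass from $\theta=0$ to $\theta=1$ in $m$ steps. Step $\nu$ changes the distribution of pair $\nu$ from $\pi_0$ to $\pi_1$, and changes the value of $\theta$ in coordinate $\nu$ of $h_{k+1}$. Fix one step and condition on the other pairs. By (10), fewer than $N$ of them are active, except with probability at most $(Cm^{1-\gamma}/N)^N\le e^{-N}$. Outside this event no reset occurs. Because of the uniform rotations, the assignment of coordinates does not affect the distribution of (15). We may thus reserve one row in every layer for pair $\nu$, whether it is active or not.

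In each of the first $k$ layers, choose $N-1$ further unassigned rows. In the last layer, choose $N-1$ rows belonging to other inactive pairs with a common value $\theta_*$ of $\theta$; this is possible because $N=o(m)$. Together with the reserved rows, these form $k+1$ blocks of $N$ rows. The rows of $H_l+\Xi_l$ outside the blocks are independent of the blocks, and their distribution does not change in this step. Applying an independent uniform rotation to each block leaves the distribution of (15) unchanged. It is thus enough to bound the distance between the two distributions of the rotated blocks.

Put $S_*=\operatorname{diag}(1,\ldots,1,\theta_*)$. Divide column $i$ of block $l$ by $\{(S_*)_{ll}+\eta_i\}^{1/2}$, and stack the blocks. Given pair $\nu$ and the rotations, the columns are independent and normal, with covariance matrices $I+U\Delta_iU'$, where

$$
\Delta_i=(S_*+\eta_iI)^{-1/2}(S-S_*)(S_*+\eta_iI)^{-1/2},\qquad\|\Delta_i\|\le m^{-3\gamma}.
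$$

The matrix $U$ is block diagonal, and its $k+1$ blocks are independent uniform unit vectors in $\mathbb R^N$.

Let $p_0$ and $p_1$ be the two mixture densities of the stacked blocks, and let $p_*$ be the standard normal density. The likelihood ratios of $N(0,I+M)$ and $N(0,I+\tilde M)$ to $N(0,I)$ have inner product $\det(I-M\tilde M)^{-1/2}$ when $\|M\|,\|\tilde M\|<1$. Hence $\int(p_1-p_0)^2/p_*=\Phi(1)$, where

$$
\Phi(\lambda)=\iint E\prod_{i=1}^n\det(I-\lambda\Delta_i\Lambda\tilde\Delta_i\Lambda)^{-1/2}\,d\Pi(S)\,d\Pi(\tilde S). \tag{16}
$$

In this formula $\Pi$ is the difference of the two distributions of $S$, the matrix $\tilde\Delta_i$ is formed from $\tilde S$, and $\Lambda=U'\tilde U$ for an independent copy $\tilde U$ of $U$.

The matrix $\Lambda$ is diagonal with independent entries, and the even moments of $N^{1/2}\Lambda_{ll}$ are at most those of a standard normal variable. The trace norm of $\Delta_i\Lambda\tilde\Delta_i\Lambda$ is at most $m^{-6\gamma}\operatorname{tr}\Lambda^2$. For complex $|\lambda|\le m^\gamma$, the series for the log determinant therefore shows that the product in (16) is analytic, with modulus at most

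$$
\exp(nm^{-5\gamma}\operatorname{tr}\Lambda^2)\le\exp(N\operatorname{tr}\Lambda^2/4).
$$

The last expression has expectation at most $2^{(k+1)/2}$. Thus $|\Phi|\le C$ on this disc.

The coefficient of $\lambda^l$ in the product is a polynomial of degree at most $l$ in $S$. By § 3·3, it integrates to zero against $\Pi$ if $l\le K$. Schwarz's lemma now yields

$$
\Phi(1)\le Cm^{-\gamma(K+1)}\le Cm^{-4},
$$

so that $\int|p_1-p_0|\le Cm^{-2}$ by the Cauchy–Schwarz inequality. Summing over the $m$ steps shows that the total variation distance between the two distributions of the data tends to zero.

This remains true when the priors are conditioned on the event used in § 3·4. Every test between the conditioned priors then has error probabilities with sum at least $1-o(1)$. Applying this to the test that selects the $\psi_\theta$ nearer to $\hat\psi$ gives $R_{n,m}\ge\delta^2/8-o(1)$. We have proved the following result.

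**Theorem 1.** *Let $\epsilon\in(0,1)$ and $n\le(1-\epsilon)n_*$. For normal data under Conditions* 1–3,

$$
\liminf_{m\to\infty}R_{n,m}>0.
$$

*This remains true if the class is restricted by $\|\Sigma\|\le m^{2p+1+\epsilon}$.*

The obstruction therefore needs only polynomially large eigenvalues. They are smaller than the largest eigenvalue for $(p+1)$-fold integrated white noise, which has order $m^{2p+2}$.

The construction also limits estimation of the whole matrix. For the loss

$$
L_1=\operatorname{tr}(\Sigma^{-1}\hat\Sigma)-\log|\Sigma^{-1}\hat\Sigma|-m
$$

used by Wu & Pourahmadi, Jensen's inequality gives $L_1/m\ge e^x-1-x$ with $x=m^{-1}\log|\Sigma^{-1}\hat\Sigma|$. By (13), $\log|\Sigma|$ is nonrandom under each prior, and its two values differ by at least $cm$. The same testing argument shows that the minimax $L_1$ risk is at least $cm$ in the setting of Theorem 1.

## 4. Consistency above the threshold

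Take $n=\lceil(1+\epsilon)n_*\rceil$, and apply § 2·3 with $\tau=t_0$ and $r=\lceil(1+\epsilon/2)n_*\rceil$. Then $q\ge cm/\log m$, and we may take

$$
\mu=9m^{2s-\gamma},\qquad\gamma=\frac{(2s-1)\epsilon}{2+\epsilon}.
$$

Put $h=\lceil m^{\gamma/(4s)}\rceil$, so that $h\le2m^{1/2}$. In this section, sums are over the $h$ occasions $t=t_1,t_1-d,\ldots,t_1-(h-1)d$.

Let $\mathcal B$ consist of the sequences of vectors $b_t\in\mathbb R^t$ with coordinates

$$
b_{t,l}=\sum_{i=0}^pc_{li}\{(t-t_1)/m\}^i,
$$

where every $c_{li}$ is a multiple of $m^{-s}$ in $[-m,m]$. Then $\log|\mathcal B|\le Cm\log m$. Estimate $v_{t_1}$ by the pooled residual mean square

$$
\hat v=\frac1{qh}\min_{b\in\mathcal B}\sum_t\|\tilde w_t-Z_tb_t\|^2
=\frac1{qh}\sum_t\|\tilde e_t\|^2+\frac1{qh}\min_{b\in\mathcal B}W(b), \tag{17}
$$

where

$$
W(b)=\sum_t(2\tilde e_t'g_t+\|g_t\|^2),\qquad g_t=Z_t(\beta_t-b_t).
$$

The first term on the right of (17) has mean $v_{t_1}+O(h/m)$ and variance $O\{(qh)^{-1}\}$.

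For the second term, let $\bar v$ be a constant upper bound for the $v_t$. Since $g_t$ is a function of $X_t$,

$$
E\left[\exp\left\{-\frac{2\tilde e_t'g_t+\|g_t\|^2}{2\bar v}\right\}\,\Big|\,X_t\right]
=\exp\left\{\frac{(v_t-\bar v)\|g_t\|^2}{2\bar v^2}\right\}\le1.
$$

The occasions are $d$ apart, so successive conditioning gives $E\exp\{-W(b)/(2\bar v)\}\le1$. By Markov's inequality and a union bound, with probability at least $1-m^{-2}$,

$$
\min_bW(b)\ge-2\bar v\log(m^2|\mathcal B|)\ge-Cm\log m. \tag{18}
$$

In the other direction, let $b^*\in\mathcal B$ be obtained by rounding the Taylor coefficients of $\beta_t$ at $t_1$. Then $\|\beta_t-b_t^*\|^2\le Cm(h/m)^{2s}$, and the corresponding $g_t$ satisfy $\|g_t\|^2\le Cm^{1-\gamma/2}$. Consequently

$$
E\{W(b^*)^2\}\le C(h^2m^{2-\gamma}+hm^{1-\gamma/2}). \tag{19}
$$

Since $\min_bW(b)\le W(b^*)$, equations (17)–(19) bound the mean squared error of the truncated estimator by $Ch^{-2}(\log m)^4$. Together with § 2·2, this gives the converse to Theorem 1.

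**Theorem 2.** *Let $\epsilon>0$ and $n\ge(1+\epsilon)n_*$. For normal data under Conditions* 1–3, *there is a constant $c>0$, depending only on $p$ and $\epsilon$, such that $R_{n,m}=O(m^{-c})$.*

The exponent $2p+1$ in the last assertion of Theorem 1 is also sharp. Suppose that $\|\Sigma\|\le m^{2p+1-\gamma}$ for some $\gamma\in(0,1)$. The argument above then applies with $Q_t=I$ and $q=n$, and gives uniform consistency when $n$ is any positive multiple of $m/\log m$.

## 5. Attaining the optimal rate

### 5·1. *Preamble*

We now construct raw estimates of $v_t$ whose bias is small enough for them to be smoothed in the usual way. Suppose that

$$
C_0m/\log m\le n\le m,\qquad C_0=120(2p+3)\log\kappa. \tag{20}
$$

Put

$$
\gamma=\frac1{10(2s+1)},\quad q=\lfloor n/6\rfloor,\quad\mu=m^{1+\gamma},\quad h=\lceil m^{2\gamma}\rceil,\quad\ell=h^2,\quad\eta=\frac1{h\mu}.
$$

Then $q\ge cm/\log m$ and $\kappa^{m/q}\le m^{\gamma/2+o(1)}$, so that $9m\kappa^{m/q}\le\mu/4$.

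Form three disjoint groups of $2q$ subjects. Two groups provide independent pilot estimates of $\beta_t$, and the third provides residuals. This is the double cross-fitting device of Newey & Robins (2018). The pilots use recursively chosen, predictable weights of the kind used by Deshpande et al. (2018). The main task is to show that these weights remove the bias at all lags, although each regression has fewer subjects than coefficients.

In §§ 5·2 and 5·3, the quantities in (3) refer to one group. We pad $X_t$ with zero columns, and $\beta_t$ with zeros, up to dimension $m$. Define

$$
K_t=X_t'(I+X_tX_t'/\mu)^{-1},\qquad H_t=K_tX_t,
$$

so that $K_tK_t'\le H_t\le\mu I$.

### 5·2. *Information in a short run of rows*

We show that, with probability $1-O(m^{-2})$,

$$
\sum_{i=1}^hx'H_{t+id}\,x\ge qh\|x\|^2/8 \tag{21}
$$

for all $t\le m-hd$ and all $x$ supported on the first $t$ coordinates.

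Two inequalities of Tropp (2012, Theorems 1.4 and 1.5) are needed. If $M_i$ are independent, symmetric, mean-zero $m\times m$ matrices with $M_i\le I$ and $\|\sum EM_i^2\|\le V$, then

$$
\operatorname{pr}\Big\{\lambda_{\max}\Big(\sum M_i\Big)\ge y\Big\}\le m\exp\{-y^2/(2V+2y/3)\}. \tag{22}
$$

If an $m\times m$ matrix $M$ is a linear function of independent standard normal variables, with $\|EMM'\|\le V$ and $\|EM'M\|\le V$, then

$$
\operatorname{pr}(\|M\|\ge y)\le2m\exp\{-y^2/(2V)\}. \tag{23}
$$

By Condition 2, the data matrix of the group, with columns in time order, can be represented as the sum of a standard normal matrix and an independent matrix with $N(0,\Sigma-I)$ rows. Let the rows of $Q$ be the left singular vectors of the second matrix for its $q$ smallest singular values. Multiplying the data matrix by $Q$ gives $G+Z$, where $G$ is a standard normal $q\times m$ matrix independent of $Z$. The argument for (4) shows that $\|G\|^2,\|Z\|^2\le\mu/4$, except with probability $2e^{-m/2}$. In that case $\|QX_t\|^2\le\mu$, and

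$$
\begin{aligned}
x'H_tx&=\min_y\{\|X_t(x-y)\|^2+\mu\|y\|^2\}\\
&\ge\min_y\{\|QX_t(x-y)\|^2+\|QX_ty\|^2\}\ \ge\ \tfrac12\|QX_tx\|^2.
\end{aligned}
$$

Let $S_i$ be the cyclic forward shift of $\mathbb R^m$ by $id$ places, and put

$$
\mathcal A(M)=h^{-1}\sum_{i=1}^hS_i'MS_i.
$$

For $x$ as in (21), let $\tilde x$ be obtained by reversing its first $t$ coordinates. Then $QX_{t+id}\,x=(G+Z)S_i\tilde x$. Thus (21) follows once we show that

$$
\mathcal A(G'G)\ge(q/2)I,\qquad\|\mathcal A(G'Z)\|\le q/8. \tag{24}
$$

For a standard normal vector $g$, we have $E(gg'Bgg')=B+B'+(\operatorname{tr}B)I$. Also, $\operatorname{tr}(S_iS_k')$ is $m$ if $i=k$ and is zero otherwise. Hence $\|E\{\mathcal A(gg')^2\}\|\le2+m/h$. Apply (22) to the matrices $I-\mathcal A(gg')$ formed from the $q$ rows of $G$. The first inequality in (24) then fails with probability at most $m\exp(-cqh/m)$.

Next condition on $Z$, with $\|Z\|^2\le\mu$, and put $M=\mathcal A(G'Z)$. Direct calculation gives

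$$
EM'M=\frac m{h^2}\sum_iS_i'Z'ZS_i,\qquad
EMM'=\frac1{h^2}\sum_{i,k}\operatorname{tr}(ZS_iS_k'Z')\,S_i'S_k.
$$

The first matrix has norm at most $\mu m/h$. The second is circulant, and its eigenvalues have the form $h^{-2}\|Z\sum_i\lambda_iS_i\|_F^2$ with $|\lambda_i|=1$. These are also at most $\mu m/h$, since $\|\sum_i\lambda_iS_i\|_F^2=hm$. By (23), the second inequality in (24) fails with probability at most $2m\exp\{-q^2h/(128\mu m)\}$.

Both $qh/m$ and $q^2h/(\mu m)$ are at least $cm^\gamma/(\log m)^2$. This proves (21).

### 5·3. *A nearly unbiased pilot estimator*

For $t\le m-(\ell+1)d$, let $U_0$ be the projection on the first $t$ coordinates, and define

$$
U_i=(I-\eta H_{t+id})U_{i-1},\qquad
\hat\beta_t=\eta\sum_{i=1}^{\ell}U_{i-1}'K_{t+id}\,w_{t+id}.
$$

Then $\|U_i\|\le1$, and only the first $t+id$ rows of $U_i$ can be nonzero. Substituting (3) and summing by parts gives $\hat\beta_t=\beta_t+b_t+\xi_t$, where

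$$
b_t=\sum_{i=1}^\ell U_{i-1}'(\beta_{t+id}-\beta_{t+(i-1)d})-U_\ell'\beta_{t+\ell d},\qquad
\xi_t=\eta\sum_{i=1}^\ell U_{i-1}'K_{t+id}\,e_{t+id}.
$$

For a vector $x$, put $x_i=U_ix$ and $a_i=\|H_{t+id}^{1/2}x_{i-1}\|$. Since $\eta\mu\le1$,

$$
\|x_i\|^2\le\|x_{i-1}\|^2-\eta a_i^2. \tag{25}
$$

The summands of $\xi_t$ are martingale differences. For nonrandom $x$, (25) therefore yields

$$
E(x'\xi_t)^2\le C\eta^2E\sum_ia_i^2\le C\eta\|x\|^2.
$$

Moreover, $\xi_t$ is a function of $X_{t+(\ell+1)d}$, and $E(\xi_\tau\mid X_{\tau+d})=0$. Hence

$$
E\xi_t=0,\qquad E\xi_t\xi_t'\le C\eta I,\qquad E\xi_t\xi_\tau'=0\quad(|t-\tau|\ge\ell d). \tag{26}
$$

To bound $b_t$, let $B^2=\sum_{i=1}^ha_i^2$. For $i\le h$,

$$
\|x_{i-1}-x_0\|\le\eta\mu^{1/2}\sum_{k=1}^ha_k\le\eta(\mu h)^{1/2}B.
$$

The triangle inequality now gives

$$
\Big(\sum_{i=1}^hx_0'H_{t+id}\,x_0\Big)^{1/2}\le B+\eta\mu hB=2B.
$$

On the event (21), this and (25) imply $\|x_h\|^2\le\{1-q/(32\mu)\}\|x_0\|^2$. The vector $x_h$ is supported on the first $t+hd$ coordinates, so the argument can be repeated. After $h$ repetitions,

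$$
\|U_\ell\|^2\le\exp\{-qh/(32\mu)\}\le\exp(-cm^\gamma/\log m).
$$

In the sum defining $b_t$, the matrix $U_{i-1}'$ acts only on lags present in both regressions. Each of these coefficients changes by $O(1/m)$. On the event (21) we conclude that

$$
\|b_t\|\le C\ell m^{-1/2}\le Cm^{4\gamma-1/2}. \tag{27}
$$

For the analysis we replace $b_t$ by zero off this event, as § 2·2 permits. Then (26) and (27) hold without exception.

### 5·4. *The two-step estimator*

Let $\hat\beta_t^{(1)}$ and $\hat\beta_t^{(2)}$ be the pilots from the first two groups. Apply § 2·3 to the third group with $r=q$ and $\tau=m$, padding $Z_t$ with zero columns. Put

$$
M=\lceil m(nm)^{-1/(2s+1)}\rceil,\qquad\varrho=(nm)^{-2s/(2s+1)}.
$$

Then $\ell=o(M)$ and $M=o(m)$. Both $(qM)^{-1}$ and $(M/m)^{2s}$ have order $\varrho$, and $\varrho\ge m^{20\gamma-2}$ because $n\le m$.

*Step* 1. For $t_1-2M<t\le t_1-M$, compute the raw estimates

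$$
\hat v_t=q^{-1}(\tilde w_t-Z_t\hat\beta_t^{(1)})'(\tilde w_t-Z_t\hat\beta_t^{(2)}).
$$

*Step* 2. Fit a polynomial of degree $p$ to these $M$ values by least squares, and evaluate it at $t_1$.

The result is $\sum_t\omega_t\hat v_t$, where the nonrandom weights satisfy $|\omega_t|\le C/M$ and reproduce polynomials of degree $p$. In particular,

$$
\sum_t\omega_tv_t-v_{t_1}=O\{(M/m)^s\}.
$$

Write $\delta_t^{(i)}=b_t^{(i)}+\xi_t^{(i)}$ and $P_t=Z_t'Z_t/q$. The matrix $P_t$ has rank at most $q$ and norm at most $\mu/q\le m^{2\gamma}$. We have

$$
\hat v_t-v_t=\big(q^{-1}\|\tilde e_t\|^2-v_t\big)-q^{-1}\tilde e_t'Z_t(\delta_t^{(1)}+\delta_t^{(2)})+\delta_t^{(1)\prime}P_t\delta_t^{(2)}. \tag{28}
$$

Each of the first two terms in (28) has mean zero given the pilots and the third group's past. Each is therefore uncorrelated across occasions at least $d$ apart. The first has variance $O(1/q)$. By (26), (27) and the independence of the groups, the second has variance at most

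$$
Cq^{-1}(\eta\mu+m^{10\gamma-1})=O(1/q).
$$

Their weighted sums thus have mean square $O\{(qM)^{-1}\}=O(\varrho)$.

The last term in (28) splits into four products, for which

$$
\begin{aligned}
(b_t^{(1)\prime}P_tb_t^{(2)})^2&\le Cm^{20\gamma-2},\\
E(\xi_t^{(1)\prime}P_tb_t^{(2)})^2+E(b_t^{(1)\prime}P_t\xi_t^{(2)})^2&\le C\eta m^{12\gamma-1}\le Cm^{9\gamma-2},\\
E(\xi_t^{(1)\prime}P_t\xi_t^{(2)})^2&\le C\eta^2E\|P_t\|_F^2\le C/(\ell q).
\end{aligned}
$$

The first two bounds are $O(\varrho)$, which suffices because $\sum|\omega_t|\le C$. The products in the third line have mean zero and, by (26), are uncorrelated across occasions at least $\ell d$ apart. Their weighted sum has mean square at most $C(\ell/M)/(\ell q)=O(\varrho)$. By § 2·2, we obtain $R_{n,m}\le C\varrho$.

The reverse inequality follows from the usual two-point argument. Start from $\Sigma=\kappa^{1/2}I$, and add to $f_j$ a smooth bump centred at $t_0/m$, with width $M/m$ and height $c(M/m)^s$. For small $c$ and large $m$, both matrices satisfy Conditions 1–3. The Kullback–Leibler divergence between the two samples is at most $Cc^2nM(M/m)^{2s}=O(c^2)$. Pinsker's inequality then bounds their total variation distance by $1/2$ when $c$ is small, so $R_{n,m}$ is at least a constant multiple of $\varrho$. We have thus established the following theorem.

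**Theorem 3.** *For normal data under Conditions* 1–3, *there are constants $c,C>0$ such that, for all large $m$ and all $n$ satisfying* (20),

$$
c\,(nm)^{-(2p+2)/(2p+3)}\le R_{n,m}\le C\,(nm)^{-(2p+2)/(2p+3)}.
$$

Theorems 1 and 3 show that $m/\log m$ is the exact order of the number of subjects at which the rate of Wu & Pourahmadi becomes attainable. The constant in (2) is sharp for consistency. We do not claim that $C_0$ is sharp, and we have not determined the exact power of $m$ in the risk for $n$ between $(1+\epsilon)n_*$ and $C_0m/\log m$. The estimators in §§ 4 and 5 use the constants defining the class, and adaptation to them is not considered here.
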